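# How Many Samples Does a Scaled Gradient Save? Unbiased Gradients and Generalized Eigenvector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic scaled-gradient descent (SSGD) algorithm of Li and Jordan computes a top generalized eigenvector on the unit sphere of $\mathbb R^d$ from two samples per step. Its mean update is a gradient multiplied by an unknown positive scalar. We ask how many samples per step are needed if the mean update must be a true gradient, of any objective that has the correct minimizer. For problems with distinct eigenvalues the answer is $\Theta(d^2)$, even when both matrices are arbitrarily close to multiples of the identity. With a fixed eigengap it is $\Theta(d)$, and near the spiked model it is exactly $2d-2$. If spurious critical points are forbidden, $O(d^2)$ samples still suffice for each fixed condition number, but no batch size suffices for all condition numbers. The quadratic lower bound also holds for canonical correlation analysis.

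## 1 Introduction

Many online estimation tasks, including canonical correlation analysis (CCA), are instances of the generalized eigenvector (GEV) problem

$$
\max_{\|v\|=1}\ \rho(v),\qquad \rho=\frac ab,\quad a=v^\top Av,\quad b=v^\top Bv. \tag{1}
$$

Here $A$ and $B\succ0$ are symmetric $d\times d$ matrices, seen only through i.i.d. unbiased samples $\zeta=(\widetilde A,\widetilde B)$. A stochastic iteration on the sphere with batch size $k$ draws $k$ fresh samples and sets

$$
v_t=\Pi_{\mathcal S^{d-1}}\big[v_{t-1}-\eta\,\Gamma(v_{t-1};\zeta_1,\dots,\zeta_k)\big]. \tag{2}
$$

It is stochastic gradient descent (SGD) when $\mathbb E\Gamma$ is the gradient of an objective.

The denominator in (1) prevents unbiased estimation of $\nabla\rho$ from a fixed batch. Li and Jordan (2021) therefore use the two-sample direction

$$
\Gamma=(v^\top\widetilde A_1v)\widetilde B_2v-(v^\top\widetilde B_2v)\widetilde A_1v,
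\qquad \mathbb E\Gamma=\tfrac12b^2\,\nabla(-\rho), \tag{3}
$$

and develop a convergence theory for such *scaled* gradients.

This does not show that the scale factor is needed. The quantity of interest is the maximizer of $\rho$, and many other objectives have the same optimizer. One of them might have an unbiased gradient that uses three or four samples. We therefore ask:

> What is the smallest batch size with which plain SGD on the sphere can target the top generalized eigenvector, if the objective may be chosen freely?

The table gives the answer, with $\kappa>1$ a bound on the condition number of $B$. The scaled gradient (3) uses two samples in every row.

| Problem class | Smallest batch for an unbiased gradient |
|---|---|
| Nearly spiked spectrum | exactly $2d-2$ |
| Fixed top eigengap and fixed $\kappa$ | between $2d-2$ and $4d+O(\log d)$ |
| Distinct eigenvalues | between $d^2/20$ and $2d(d+1)$ |
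| Distinct eigenvalues, no spurious critical points | $\Theta(d^2)$ for fixed $\kappa$; unbounded as $\kappa\to\infty$ |

There are three parts to the argument. First, we prove a rigidity result: a low-degree objective that is stationary at the top eigenvector takes the same value at all eigenvectors. Second, we apply this result inside clusters of nearly equal eigenvalues, which yields the bounds $2d-2$ and $d^2/20$. Third, we construct objectives that attain the first bound exactly and the second up to a constant.

### 1.1 Related Literature

Arora et al. (2012) pointed out the difficulty that the quotient (1) creates for SGD. Using independent replications to estimate only the numerator of the derivative of a ratio goes back at least to Glynn (1986).

Most online GEV and CCA methods avoid the difficulty by storing more than a unit vector (Arora et al., 2017; Bhatia et al., 2018; Gao et al., 2019). In particular, the objective $-2w^\top Aw+(w^\top Bw)^2$ on all of $\mathbb R^d$ has a two-sample unbiased gradient, and it recovers the top eigenvector when the top eigenvalue is positive (Chapman et al., 2024). Our results show that its one extra coordinate, the length of $w$, is worth a factor of order $d^2$ in batch size. Bias can also be removed with batches of random, unbounded size (Blanchet and Glynn, 2015), which lie outside our model.

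A functional that can be estimated without bias from $k$ samples is a polynomial of degree at most $k$ in the law (Halmos, 1946). This excludes $\rho$ itself, but not other objectives with the same optimizer.

The closest framework is multi-observation elicitation (Casalaina-Martin et al., 2017), which counts the observations a loss needs in order to have a prescribed minimizer. The general lower bounds there use the degree of the equations that define a level set. That method cannot go beyond two here, because the quadratic equations $aBv=bAv$ define the eigenvectors. A separate literature fixes one observation and counts parameters (Frongillo and Kash, 2021). In that setting Jia (2026) recently proved an unbounded gap between estimating equations and losses for central moments. We know of no earlier batch-size lower bound for generalized eigenvectors that grows with $d$, and of no earlier fixed-batch objective on the sphere that is exactly consistent on the classes above.

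### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 give the batch size without and with an eigengap. Section 5 adds a requirement on the landscape, and Section 6 treats CCA. Section 7 contains the main proofs and Section 8 concludes. Three auxiliary lemmas are proved in the Appendix.

### 1.3 Notation

A *pencil* is a pair $x=(A,B)$ in $\mathrm{Sym}_d^2$, where $\mathrm{Sym}_d$ is the space of real symmetric matrices and $d\ge2$. A unit vector $v$ is an *eigenvector* of $x$ if $Av=\lambda Bv$ for some real $\lambda$. We use this term even when $B$ is indefinite or singular.

When $B\succ0$, the eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, and $v_1$ is a top unit eigenvector. Such a pencil is *simple* if its eigenvalues are distinct. We write $p(t)=\det(tB-A)$, $\operatorname{adj}$ for the adjugate, and $\nabla$ for the gradient on the sphere. The letter $C$ denotes absolute constants.

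## 2 Settings and Assumptions

A set $\mathcal U$ of pencils is *admissible* if it is bounded, has nonempty interior, is invariant under simultaneous orthogonal conjugation, and each of its members has $B\succ0$ and $\lambda_1>\lambda_2$.

Fix $\kappa>1$ and $0<\Delta<1$. Among the pencils with $\|A\|\le1$ and $I\preceq B\preceq\kappa I$ we single out three admissible classes:

- $\mathcal U_\kappa$ consists of the simple pencils. Simplicity is the spectral assumption of Li and Jordan (2021).
- $\mathcal G_{\kappa,\Delta}$ consists of the pencils with $\lambda_1-\lambda_2\ge\Delta$.
- $\mathcal H_{\kappa,\Delta}$ consists of the members of $\mathcal G_{\kappa,\Delta}$ with $\lambda_2-\lambda_d\le\Delta/(2\kappa)$. We call these *nearly spiked*.

**Definition 2.1 (Gradient Oracle).** A *$k$-sample gradient oracle* for $\mathcal U$ is a tangent vector field $\Gamma(v;\zeta_1,\dots,\zeta_k)$, continuous in $v$, with the following property. For every finitely supported law $P$ of $\zeta$ with mean $x\in\mathcal U$, there is a $C^1$ function $F_P$ on the sphere such that

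$$
\mathbb E_P\Gamma=\nabla F_P,\qquad \operatorname{argmin}F_P=\{\pm v_1(x)\}.
$$

The oracle is *benign* if, in addition, every critical point of $F_P$ is an eigenvector and every local minimizer is global. The least batch sizes of a gradient oracle and of a benign one are denoted by $k^*(\mathcal U)$ and $k^*_{\rm ben}(\mathcal U)$.

The objective may depend on the whole law, and the direction computed from one batch need not be a gradient. Known invertible preconditioners, continuous in $v$, are also covered, since they can be divided out.

**Definition 2.2 (Polynomial Objective).** A *polynomial objective* is a function $L(v;x)$ that is a polynomial in the entries of $x$, with coefficients that are $C^1$ functions on the sphere. Its *degree* is its degree in $x$.

- $L$ is *consistent* on $\mathcal U$ if $\operatorname{argmin}L(\cdot\,;x)=\{\pm v_1(x)\}$ for all $x\in\mathcal U$.
- $L$ is *stationary* if $\nabla L(v;x)=0$ for every pencil $x\in\mathrm{Sym}_d^2$ and every eigenvector $v$ of $x$.

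**Lemma 2.3.** *Let $\mathcal U$ be admissible.*

(i) *There is a $k$-sample gradient oracle for $\mathcal U$ if and only if some polynomial objective of degree at most $k$ is consistent on $\mathcal U$. The equivalence preserves the property of being benign.*

(ii) *If a polynomial objective satisfies $\nabla L(\pm v_1(x);x)=0$ for all $x\in\mathcal U$, then it is stationary. In particular, consistent objectives are stationary.*

The proof is in §A.1. Part (ii) lets us test an objective on pencils with indefinite $B$, although the oracle never has to solve such a problem.

## 3 Batch Size without an Eigengap

**Theorem 3.1 (Quadratic Batch Size).** *For all $d\ge2$ and $\kappa>1$,*

$$
\frac{d^2}{20}\ \le\ k^*(\mathcal U_\kappa)\ \le\ 2d(d+1).
$$

*The lower bound holds already for the class of simple pencils in an arbitrarily small Frobenius ball around $(\sigma I,\tau I)$, for any $\sigma\in\mathbb R$ and $\tau>0$.*

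If $B=I$ is known, one sample suffices, as in Oja's (1982) algorithm. Thus the batch size jumps from $1$ to order $d^2$ as soon as $B$ is allowed to range over an open set.

The proof is in §7.3. It rests on the following rigidity statement, proved in §7.1.

**Proposition 3.2 (Rigidity).** *Let $L$ be a stationary polynomial objective in dimension $m\ge2$. Suppose that it has degree at most $m-2$ in $A$, and any degree in $B$. Then there is a polynomial $Q$ such that $L(v;x)=Q(x)$ for every pencil $x$ and every eigenvector $v$ of $x$.*

Such an objective gives the top and bottom eigenvectors the same value on every instance. Together with Lemma 2.3, this gives a bound that holds however well the spectrum is separated.

**Corollary 3.3.** *Every admissible class satisfies $k^*(\mathcal U)\ge d-1$.*

## 4 Batch Size with an Eigengap

**Theorem 4.1 (Linear Batch Size).** *For $d\ge3$,*

$$
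k^*(\mathcal H_{\kappa,\Delta})=2d-2,
\qquad
2d-2\le k^*(\mathcal G_{\kappa,\Delta})\le4d+\frac{C\sqrt\kappa}{\Delta}\log\frac2\Delta\,\log d .
$$

The lower bounds come from a refinement of Proposition 3.2, proved in §7.2.

**Proposition 4.2 (Ties between Eigenspaces).** *Let $L$ be stationary of degree $k$. Let $x$ be a pencil with $B\succ0$, and let $v,w$ be eigenvectors for two different eigenvalues, of multiplicities $m$ and $n$. If $k<2mn$, then $L(v;x)=L(w;x)$.*

**Proof of the lower bounds in Theorem 4.1.** The pencil $(e_1e_1^\top,I)$ belongs to both classes. Its eigenvalues have multiplicities $1$ and $d-1$. By Proposition 4.2, a stationary objective of degree less than $2d-2$ takes equal values at $e_1$ and $e_2$, so it is not consistent. Now apply Lemma 2.3. ∎

The upper bounds are proved in §7.4.

## 5 Objectives without Spurious Critical Points

Consistency concerns only global minimizers. For a global convergence theory one also wants the landscape of the Rayleigh quotient, in which all other critical points are strict saddles or maxima. This can be achieved at the same order in $d$, but it forces a dependence on $\kappa$.

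**Theorem 5.1 (Benign Landscapes).** *For all $d\ge2$ and $\kappa>1$,*

$$
\max\Big\{\frac{d^2}{20},\ \frac14\sqrt{\frac\kappa d}\Big\}
\ \le\ k^*_{\rm ben}(\mathcal U_\kappa)\ \le\ 3d^2+C\sqrt\kappa\,d\log(2d\kappa).
$$

*The upper bound is attained by an objective of the form $-\psi(x)\,\rho\circ\varphi_x$, where $\psi(x)>0$ and $\varphi_x$ is a diffeomorphism of the sphere that fixes every eigenvector of $x$.*

For fixed $\kappa$ the order is $d^2$. For fixed $d$ it is $\sqrt\kappa$, up to a logarithm. In particular, no fixed batch gives a benign unbiased gradient for all $B\succ0$, whereas (3) does not depend on $\kappa$. The proof is in §7.5.

## 6 Case Study of Canonical Correlation Analysis

In CCA a sample is a centered pair $(X,Y)\in\mathbb R^d\times\mathbb R^d$. The target is the top eigenvector in $\mathcal S^{2d-1}$ of the pencil

$$
\left(\begin{pmatrix}0&\Sigma_{XY}\\ \Sigma_{YX}&0\end{pmatrix},\ \begin{pmatrix}\Sigma_{XX}&0\\0&\Sigma_{YY}\end{pmatrix}\right).
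$$

Neither the block structure nor access to the raw data removes the obstruction.

**Corollary 6.1.** *Consider a gradient oracle on $\mathcal S^{2d-1}$ that uses $k$ independent pairs $(X,Y)$. Suppose it has the property in Definition 2.1 for all centered, finitely supported laws with distinct canonical correlations and with covariance in some neighborhood of $\left(\begin{smallmatrix}I&I/2\\ I/2&I\end{smallmatrix}\right)$. Then $k\ge d^2/20$.*

**Proof.** Take a small simplex in $\mathrm{Sym}_d^2$ that contains a ball around $(I/2,I)$. To each vertex $(A,B)$ attach a centered, finitely supported law with covariance $\left(\begin{smallmatrix}B&A\\A&B\end{smallmatrix}\right)$. Mixing these laws with barycentric weights gives a family $P_x$ that is affine in $x$ and has a fixed finite support.

Under $P_x$ the CCA eigenvalues are $\pm\lambda_i(x)$, with every $\lambda_i(x)>0$. The top eigenvector is $(v_1,v_1)/\sqrt2$. Restrict the objectives to the subsphere $\{(v,v)/\sqrt2\}$. The interpolation argument of §A.1 then gives a polynomial objective of degree at most $k$ that is consistent on the simple pencils in the ball. Theorem 3.1 applies. ∎

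## 7 Proofs

### 7.1 Proof of Proposition 3.2

We need a gluing lemma in the spirit of Gleason (1957). It is proved in §A.2.

**Lemma 7.1.** *Let $m\ge2$. All polynomials in this lemma are defined on $\mathrm{Sym}_m$ and have degree at most $m-2$.*

(i) *A polynomial that vanishes at every matrix of rank at most $m-2$ is zero.*

(ii) *Let $f_v$, $v\in\mathcal S^{m-1}$, be polynomials with $f_v(M)=f_w(M)$ whenever $\operatorname{rank}M\le m-2$ and $Mv=Mw=0$. Then there is a polynomial $f$ with $f(M)=f_v(M)$ whenever $Mv=0$. If the $f_v$ depend polynomially on further parameters, so does $f$.*

Fix $(\lambda,B)$ and put $f_v(M)=L(v;\lambda B+M,B)$. If $\operatorname{rank}M\le m-2$, the unit sphere of $\ker M$ is connected and consists of critical points. Hence $f_v(M)$ is constant on it. Lemma 7.1(ii) gives a polynomial $Q(\lambda;A,B)$, of degree at most $m-2$ in $A$, such that

$$
L(v;A,B)=Q(\lambda;A,B)\qquad\text{whenever }Av=\lambda Bv. \tag{4}
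$$

It remains to show that $\partial_\lambda Q=0$.

Suppose first that $B\succ0$ and that $\lambda$ has multiplicity one. Along the path $(A+sI,B)$ the eigenpair $(\lambda(s),v(s))$ is smooth, and $\lambda'(0)=1/(v^\top Bv)$. Differentiate (4) at $s=0$. Stationarity removes the term containing $v'(0)$, and we obtain

$$
\partial_\lambda Q(\lambda;A,B)=(v^\top Bv)\,\big[\partial_IL(v;A,B)-\partial_IQ(\lambda;A,B)\big], \tag{5}
$$

where $\partial_I$ is the derivative in $A$ in the direction $I$.

Fix $v$ and substitute $A=\lambda B+M$. Both sides of (5) are polynomials on the vector space $\{(\lambda,M,B):Mv=0\}$. They agree on a nonempty open set, so they agree everywhere, including at indefinite $B$.

Now fix $\lambda$ and a matrix $M$ of rank at most $m-2$. The matrices $B$ that are indefinite on $\ker M$ form a nonempty open set. Each of them has a unit vector $v\in\ker M$ with $v^\top Bv=0$. By (5),

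$$
(\partial_\lambda Q)(\lambda;\lambda B+M,B)=0
$$

for these $B$, and therefore for all $B$. The left side has degree at most $m-2$ in $M$, so Lemma 7.1(i) gives $\partial_\lambda Q=0$. ∎

### 7.2 Diagonal Pencils and Proof of Proposition 4.2

Let $L$ be stationary of degree at most $k$. For $t,\beta\in\mathbb R^d$ define

$$
G_i(t,\beta)=L\big(e_i;\operatorname{diag}(t_l\beta_l),\operatorname{diag}(\beta_l)\big)=\sum_{|\alpha|\le k}\beta^\alpha\,G_{i,\alpha}(t). \tag{6}
$$

The variable $t_l$ enters only through the product $t_l\beta_l$. Hence

$$
\deg_{t_l}G_{i,\alpha}\le\alpha_l . \tag{7}
$$

**Lemma 7.2 (Flatness in a Cluster).** *Let $S\subseteq\{1,\dots,d\}$ have size $m\ge2$, and let $i,j\in S$. If $t$ is constant on $S$ and $\xi$ is supported on $S$, then for every $\alpha$ the polynomial*

$$
\epsilon\mapsto(G_{i,\alpha}-G_{j,\alpha})(t+\epsilon\xi)
$$

*is divisible by $\epsilon^{m-1}$. In particular, $t_i-t_j$ divides $G_{i,\alpha}-G_{j,\alpha}$.*

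**Proof.** Let $\mu$ be the value of $t$ on $S$. Fix $\beta$, and let $(A'',B'')$ be the block outside $S$ of the pencil in (6). On $\mathbb R^S$ consider

$$
L'(u;M,B')=L\big(u\oplus0;\ (\mu B'+M)\oplus A'',\ B'\oplus B''\big).
$$

This objective is stationary. Rescaling $M$ preserves eigenvectors, so each part of $L'$ that is homogeneous in $M$ is stationary too. By Proposition 3.2, the parts of degree at most $m-2$ take equal values at all eigenvectors.

Take $B'=\operatorname{diag}(\beta_l)_{l\in S}$ and $M=\epsilon\operatorname{diag}(\xi_l\beta_l)_{l\in S}$. It follows that $\epsilon^{m-1}$ divides $(G_i-G_j)(t+\epsilon\xi,\beta)$. This holds for every $\beta$, so it holds for the coefficient of each $\beta^\alpha$. ∎

**Proof of Proposition 4.2.** For invertible $R$, the objective

$$
L\big(Ru/\|Ru\|;\ R^{-\top}AR^{-1},R^{-\top}BR^{-1}\big)
$$

is again stationary and has the same degree. Choose the columns of $R$ to be a $B$-orthogonal eigenbasis of the given pencil that includes $v$ and $w$. We may then assume that the pencil is diagonal and that $v,w$ are coordinate vectors.

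Let $t^0$ be its vector of eigenvalues. Let $S$ and $T$, of sizes $m$ and $n$, index the two eigenvalues $\lambda$ and $\mu$. By Lemma 7.2 for pairs, the number

$$
c_\alpha=(G_{i,\alpha}-G_{j,\alpha})(t^0)
$$

does not depend on the choice of $i\in S$ and $j\in T$.

Fix such $i$ and $j$. Replace the $i$th coordinate of $t^0$ by $\mu+\epsilon$, and view $G_{i,\alpha}-G_{j,\alpha}$ as a polynomial in $\epsilon$. It is divisible by $\epsilon^n$, by Lemma 7.2 for the cluster $T\cup\{i\}$. Its degree is at most $\alpha_i$, by (7). Its value at $\epsilon=\lambda-\mu$ is $c_\alpha$.

So $c_\alpha\ne0$ forces $\alpha_i\ge n$ for every $i\in S$. By symmetry it forces $\alpha_j\ge m$ for every $j\in T$, and then $|\alpha|\ge2mn>k$. Hence every $c_\alpha$ is zero. ∎

### 7.3 Proof of Theorem 3.1

Proposition 4.2 is not enough here, because an objective may degenerate at pencils that are not simple. We show that a low-degree objective would have to degenerate to an order larger than its degree.

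**Lemma 7.3.** *Fix $\alpha$ and a set $J$ such that $\alpha_i+\alpha_j\le|J|-2$ for all distinct $i,j\in J$. Then the polynomials $G_{i,\alpha}$, $i\in J$, are all equal.*

**Proof.** We prove by induction on $s\ge1$ that

$$
G_{i,\alpha}-G_{j,\alpha}=(t_i-t_j)^s\,h_{ij}
$$

with polynomials $h_{ij}$, for all distinct $i,j\in J$. For large $s$ this forces the differences to vanish. Lemma 7.2 gives the case $s=1$.

Assume the statement for $s$. Let $l\in J$ be a third index. We claim that $h_{ij}(t)=0$ whenever $t_i=t_j=t_l$.

For $s=1$ this is Lemma 7.2 with $m=3$. For $s\ge2$, use the fact that the three cyclic differences sum to zero. Evaluate this sum at $t+\epsilon\xi$ and take the coefficient of $\epsilon^s$. With $X=\xi_i-\xi_j$ and $Y=\xi_j-\xi_l$, this gives

$$
h_{ij}(t)X^s+h_{jl}(t)Y^s+h_{li}(t)(-X-Y)^s=0 .
$$

The three powers are linearly independent for $s\ge2$, which proves the claim.

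Now put $t_i=t_j=z$ and give the remaining coordinates distinct values. By (7), $h_{ij}$ has degree at most $\alpha_i+\alpha_j-s<|J|-2$ in $z$. By the claim it has the $|J|-2$ roots $t_l$, $l\in J\setminus\{i,j\}$. So it vanishes on the hyperplane $t_i=t_j$, which gives the statement for $s+1$. ∎

**Lower bound.** For $d\le17$, Corollary 3.3 suffices, since $d-1\ge d^2/20$. Let $d\ge18$. Suppose that $L$ has degree $k<d^2/20$ and is consistent on the simple pencils in a ball around $(\sigma I,\tau I)$. It is stationary by Lemma 2.3.

By consistency and continuity, there is an open neighborhood $\Omega$ of $((\sigma/\tau)\mathbf 1,\tau\mathbf 1)$ such that

$$
(t,\beta)\in\Omega\ \text{ and }\ t_i=\max_lt_l\quad\Longrightarrow\quad G_i(t,\beta)\le G_j(t,\beta)\ \text{ for all }j. \tag{8}
$$

The inequality is strict when $j\ne i$ and the coordinates of $t$ are distinct.

*Step 1: normalization.* Put $E_\alpha=\{l:\alpha_l\ge2d/5\}$. Then $|E_\alpha|\le5k/(2d)<d/8$. Any two indices in the complement $J$ satisfy

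$$
\alpha_i+\alpha_j<\frac{4d}5\le\frac{7d}8-1<|J|-1 .
$$

By Lemma 7.3, the $G_{i,\alpha}$ with $i\notin E_\alpha$ coincide. For each $\alpha$, subtract this common polynomial from all of $G_{1,\alpha},\dots,G_{d,\alpha}$. This preserves (7), (8) and Lemma 7.2, and it arranges that

$$
G_{i,\alpha}=0\qquad\text{for }i\notin E_\alpha. \tag{9}
$$

For disjoint index sets $S,T$, let $\Sigma_{S,T}$ be the space of vectors $t$ that are constant on $S$ and constant on $T$. Define $\operatorname{ord}_{S,T}G$ as the lowest power of $\epsilon$ in $G(t+\epsilon\xi,\beta)$ whose coefficient is a nonzero polynomial in $(t,\xi,\beta)\in\Sigma_{S,T}\times\mathbb R^{2d}$. Set $\operatorname{ord}_{S,T}0=\infty$. The order is additive on products, it does not decrease when $S$ or $T$ grows, and

$$
\operatorname{ord}_{S,T}G_i=\min_\alpha\operatorname{ord}_{S,T}G_{i,\alpha}.
$$

*Step 2: joining a cluster raises the order.* We claim that for $j\in S$,

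$$
\operatorname{ord}_{S,T}G_j\ \ge\ \operatorname{ord}_{S\setminus\{j\},T}G_j+\big(|S|-d/8\big)_+ . \tag{10}
$$

Indeed, suppose $G_{j,\alpha}\ne0$, so that $j\in E_\alpha$. By (9) and Lemma 7.2,

$$
G_{j,\alpha}=\phi\prod_{l\in S\setminus E_\alpha}(t_j-t_l)
$$

for some polynomial $\phi$. Each linear factor has order $1$ for $(S,T)$ and order $0$ for $(S\setminus\{j\},T)$. There are at least $(|S|-d/8)_+$ such factors. The order of $\phi$ does not decrease when $j$ joins the cluster, so (10) follows.

*Step 3: the order outside two clusters is at least the smallest order inside.* We claim that if $S,T$ are nonempty and $i\notin S\cup T$, then

$$
\operatorname{ord}_{S,T}G_i\ \ge\ \min_{j\in S\cup T}\operatorname{ord}_{S,T}G_j . \tag{11}
$$

Suppose not. Let $r=\operatorname{ord}_{S,T}G_i$, and let $c\ne0$ be the coefficient of $\epsilon^r$ in $G_i(t+\epsilon\xi,\beta)$. Write $t_i-X$ and $t_i-Y$ for the values of $t\in\Sigma_{S,T}$ on $S$ and on $T$. Fix all variables other than $X,Y$ so that the following hold:

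- $t_l<t_i$ for every $l\notin S\cup T\cup\{i\}$;
- the point $(t,\beta)$ with $X=Y=0$ lies in $\Omega$;
- $c(X,Y)$ is a nonzero polynomial.

This is possible because the first two conditions describe a nonempty open set.

Take $X,Y$ small and let $\epsilon\downarrow0$. For $j\in S\cup T$ we have $G_j(t+\epsilon\xi,\beta)=O(\epsilon^{r+1})$. If $X,Y>0$, the largest coordinate of $t+\epsilon\xi$ is the $i$th, so (8) gives $c(X,Y)\le0$. If $X<0$ or $Y<0$, the largest coordinate has its index in $S\cup T$, so (8) gives $c(X,Y)\ge0$. Therefore

$$
c(X,Y)\,c(-X,Y)\,c(X,-Y)\,c(-X,-Y)\le0
$$

for all small $X,Y>0$.

On the other hand, let $\gamma X^uY^w$ be the lexicographically lowest monomial of $c$. It determines all four signs when $Y$ is small and $X$ is sufficiently small relative to $Y$. The product then has the sign of $\gamma^4$, which is positive. This contradiction proves (11). The four-sign test is the standard fan argument of real algebraic geometry (Andradas et al., 1996).

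*Step 4: recursion.* Let $m_0=\lfloor(d-1)/2\rfloor$. For $0\le m,n\le m_0$, let $\omega(m,n)$ be the minimum of $\operatorname{ord}_{S,T}G_i$ over disjoint sets of sizes $|S|=m$, $|T|=n$ and indices $i\notin S\cup T$.

Some $G_i$ is nonzero, by strictness in (8), and its degree in $t$ is at most $k$. Hence $0\le\omega(m,n)\le k$. For $m,n\ge1$, inequalities (10) and (11) give

$$
\omega(m,n)\ge\min\Big\{\omega(m-1,n)+(m-d/8)_+,\ \ \omega(m,n-1)+(n-d/8)_+\Big\}.
$$

Iterate from $(m_0,m_0)$ until one argument reaches zero. That argument passes through all of $m_0,\dots,1$. Thus, for $d\ge18$,

$$
k\ge\sum_{m=1}^{m_0}\Big(m-\frac d8\Big)_+\ge\frac12\Big(m_0-\frac d8\Big)^2\ge\frac12\Big(\frac{3d}8-1\Big)^2\ge\frac{d^2}{20}.
$$

This is a contradiction. The bound for $\mathcal U_\kappa$ follows by taking $\sigma=0$ and $\tau=(1+\kappa)/2$.

**Upper bound.** The matrix $N=\operatorname{adj}(B)A$ has the same eigenvectors as the pencil, with eigenvalues $\nu_i=\lambda_i\det B$. Put $\chi(t)=\det(tI-N)$, $\mu=v^\top Nv$ and $r=Nv-\mu v$. Define

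$$
L=-\int_0^\mu\chi(t)^2\,dt+\big(1+4^d\|N\|_F^{2d}\big)\|r\|^2 .
$$

This has degree at most $2d+2$ in $N$, hence at most $2d(d+1)$ in $x$.

If $\mu<\nu_1$, then clearly $L(v)>L(v_1)$. Suppose $\mu\ge\nu_1$. The least singular value of $\mu I-N$ is at most $\|r\|$, so $|\chi(\mu)|\le(2\|N\|)^{d-1}\|r\|$. Since $\chi^2$ increases on $[\nu_1,\mu]$,

$$
\int_{\nu_1}^\mu\chi(t)^2\,dt\le(2\|N\|)^{2d-1}\|r\|^2 .
$$

The penalty term is strictly larger than this unless $r=0$, and in that case $v=\pm v_1$. So $L$ is consistent. ∎

### 7.4 Proof of the Upper Bounds in Theorem 4.1

The next lemma, proved in §A.3, reduces the task to ranking the eigenvectors correctly.

**Lemma 7.4.** *Let $\mathcal U$ be a compact admissible class, and let $W$ be a polynomial objective with smooth even coefficients. Suppose that for each $x\in\mathcal U$ we have $\nabla W(v_1)=0$, and $W(v_1)>W(v)$ for every eigenvector $v\ne\pm v_1$. Then $-W+K\|aBv-bAv\|^2$ is consistent on $\mathcal U$ for a sufficiently large constant $K$.*

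The penalty has degree $4$, which is at most $2d-2$.

Let $g(t)=\operatorname{tr}\operatorname{adj}(tB-A)$. For an eigenpair $(\lambda,v)$ with $B\succ0$, we have $\operatorname{adj}(\lambda B-A)=g(\lambda)vv^\top$, where both sides vanish if $\lambda$ is multiple. Jacobi's formula then gives $p'(\lambda)=b\,g(\lambda)$.

For a polynomial $h$ and an integer $j\ge1$, define

$$
W_{h,j}=h(\rho)\big[(j+1)\,b^jp'(\rho)-j\,b^{j+1}g(\rho)\big].
$$

At an eigenvector we have $\nabla\rho=0$. The partial derivative with respect to $b$ at fixed $\rho$ is $j(j+1)b^{j-1}h\,(p'-bg)$, which also vanishes there. Hence at every eigenvector

$$
\nabla W_{h,j}=0,\qquad W_{h,j}=b^jh(\lambda)p'(\lambda). \tag{12}
$$

**Nearly spiked pencils.** The function $W_{1,d-2}$ is a polynomial of degree $2d-2$ in $x$, apart from the single term

$$
d(d-1)\,a^{d-3}\det(B)\,\frac{a^2}b .
$$

Define $W$ by replacing $\det(B)\,a^2/b$ in this term with $v^\top A\operatorname{adj}(B)Av$. Then $W$ is a polynomial of degree at most $2d-2$. With $r=Av-\rho Bv$,

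$$
v^\top AB^{-1}Av-\frac{a^2}b=r^\top B^{-1}r .
$$

The replacement therefore changes neither values nor gradients at eigenvectors.

Let $x\in\mathcal H_{\kappa,\Delta}$, and let $v$ be an eigenvector for $\lambda_i$ with $i\ge2$. Using (12) and $1\le b\le\kappa$, we get

$$
|W(v)|\le\kappa^{d-2}\det(B)(\lambda_1-\lambda_i)\Big(\frac\Delta{2\kappa}\Big)^{d-2}
<\det(B)(\lambda_1-\lambda_i)\Delta^{d-2}\le W(v_1).
$$

Lemma 7.4 gives $k^*(\mathcal H_{\kappa,\Delta})\le2d-2$.

**General gap.** Let $\varepsilon_n$ be the Chebyshev polynomial of degree $n$ for the interval $[1,2\kappa]$, normalized by $\varepsilon_n(0)=1$. The standard Chebyshev estimate and Markov's inequality give

$$
|\varepsilon_n|\le2e^{-n/\sqrt\kappa},\qquad|\varepsilon_n'|\le4n^2e^{-n/\sqrt\kappa}\qquad\text{on }[1,\kappa]. \tag{13}
$$

Define $q$ by $sq(s)=1-\varepsilon_m(s)^2$. For a suitable $m\le C\sqrt\kappa\log(2/\Delta)$, we have $1-\Delta/8\le sq(s)\le1$ on $[1,\kappa]$.

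Put $Z=q(B)(A+2B)$. Since $A+2B\succ0$, the $i$th eigenvalue of $Z$ lies between $(1-\Delta/8)(\lambda_i+2)$ and $\lambda_i+2$. Set

$$
n=\Big\lceil\frac{\log(2d)}{\log(1+\Delta/6)}\Big\rceil,\qquad h_0(t)=2d\,(t+2)^n-\operatorname{tr}Z^n .
$$

Then $h_0(\lambda_1)>0$. Because $|\lambda_i|\le1$,

$$
(1-\Delta/8)\,\frac{\lambda_1+2}{\lambda_2+2}\ge(1-\Delta/8)(1+\Delta/3)\ge1+\Delta/6 ,
$$

so $h_0(\lambda_i)\le0$ for all $i\ge2$.

Take $h=h_0\,p'$ and $j=2d-2+n$. The powers of $b$ clear all denominators, and $W_{h,j}$ is a polynomial of degree at most $4d-2+n(\deg q+2)$. By (12), its value at an eigenvector is $b^jh_0(\lambda)p'(\lambda)^2$. This is positive at $\pm v_1$ and nonpositive at every other eigenvector. Lemma 7.4 completes the proof. ∎

### 7.5 Proof of Theorem 5.1

**Lower bound.** The term $d^2/20$ is Theorem 3.1. For the other term, let $L$ be a benign consistent objective of degree at most $k$.

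Take $B=\operatorname{diag}(1,\kappa,\dots,\kappa)$, and an orthonormal basis $w_1,\dots,w_d$ whose first coordinates all equal $d^{-1/2}$. Choose distinct $\lambda_i\in[0,1/\kappa]$ and put

$$
A=B^{1/2}\Big(\sum_i\lambda_iw_iw_i^\top\Big)B^{1/2}.
$$

This pencil lies in $\mathcal U_\kappa$. Its eigendirections $B^{-1/2}w_i$ all make an angle of at most $\sqrt{d/\kappa}$ with $e_1$.

Among its orthogonal conjugates, choose $x$ to maximize the oscillation $V=\max L(\cdot\,;x)-\min L(\cdot\,;x)$. Note that $V>0$. A maximizer $w$ of $L(\cdot\,;x)$ is a critical point, hence an eigenvector. So one of the two minimizers $v=\pm v_1$ makes an angle $\theta_0\le2\sqrt{d/\kappa}$ with $w$.

Let $R_\theta$ rotate the plane of $v$ and $w$, with $R_{\theta_0}v=w$. The function

$$
f(\theta)=L(w;R_\theta xR_\theta^\top)-L(v;R_\theta xR_\theta^\top)
$$

is a trigonometric polynomial of degree at most $2k$. It satisfies $|f|\le V$, $f(0)=V$ and $f(\theta_0)\le0$. Bernstein's inequality $\|f'\|_\infty\le2k\|f\|_\infty$ gives $2k\theta_0\ge1$. Hence $k\ge\frac14\sqrt{\kappa/d}$.

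**Upper bound.** The plan is to approximate $1/b$ by a polynomial and then correct the error so that no critical point moves.

Let $x\in\mathcal U_\kappa$. Choose $u_i$ with $Au_i=\lambda_iBu_i$ and $u_i^\top Bu_i=1$. Put

$$
\ell_i=u_i^\top Bv,\qquad y_i=\ell_i\,u_i^\top v .
$$

On the sphere, $\sum\ell_i^2=b$, $\sum\lambda_i\ell_i^2=a$ and $\sum y_i=1$.

*Step 1: a partition of unity.* Let

$$
\Phi(y)=\sum_{J\subseteq\{1,\dots,d\}}|J|!\prod_{j\in J}y_j .
$$

This polynomial is multilinear, and $\sum_iy_i\,\Phi|_{y_i=0}=\Phi-1$. Hence

$$
\Big(\sum_iy_i\Big)\Phi=\Phi-1+\sum_iy_i^2\,\partial_i\Phi .
$$

On the sphere this says that $\sum_iy_i^2\partial_i\Phi=1$. Define

$$
H=\sum_i\lambda_i\,y_i^2\,\partial_i\Phi(y).
$$

*Step 2: clearing denominators.* Put $c=\det B$, $\delta=\prod_{i<j}(\lambda_i-\lambda_j)^2$ and $\psi=c^{3d}\delta>0$. We claim that $\psi$ and $\psi H$ are polynomials of degree at most $3d^2$ in $x$, with coefficients polynomial in $v$.

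Let $\pi(t)=v^\top\operatorname{adj}(tB-A)Bv$, which has degree at most $d-1$ in $t$. The coefficients of $\pi$ and of $p$ have degree $d$ in $x$. From $\operatorname{adj}(\lambda_iB-A)=p'(\lambda_i)u_iu_i^\top$ we get

$$
z_i:=c\,y_i=\frac{\pi(\lambda_i)}{\chi_i},\qquad \chi_i=\prod_{j\ne i}(\lambda_i-\lambda_j).
$$

Consequently

$$
c^{d+1}\delta H=\delta\sum_i\sum_{J\not\ni i}(|J|+1)!\;c^{\,d-1-|J|}\,\lambda_iz_i^2\prod_{j\in J}z_j . \tag{14}
$$

Regard $c$, the coefficients of $\pi$, and the $\lambda_i$ as independent variables. Expression (14) is symmetric in the $\lambda_i$ and homogeneous of degree $d+1$ in the other variables.

Since $\delta=\pm\prod_j\chi_j$, the only possible denominator in the $i$th summand is a single factor $\chi_i$. Multiplying (14) by the Vandermonde determinant therefore gives an antisymmetric polynomial. Such a polynomial is divisible by the Vandermonde determinant, so (14) is itself a polynomial.

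Each $z_j$ stays bounded when a single $\lambda_l$ tends to infinity. So (14) has degree at most $2d-1$ in each $\lambda_l$. It is therefore a polynomial of total degree at most $2d-1$ in the elementary symmetric functions of the $\lambda_l$. Up to sign, these are the coefficients of $p$ divided by $c$.

Multiplying by $c^{2d-1}$ shows that $\psi H$ is a form of degree $3d$ in the coefficients of $p$ and $\pi$. The same is true of $\psi$, because $\delta$ has degree $2d-2$ in each $\lambda_l$. This proves the claim.

*Step 3: the objective.* With $\varepsilon_n$ as in (13), now define $q$ by $sq(s)=1-\varepsilon_n(s)$, and put

$$
L=-\psi\,\big[a\,q(b)+\varepsilon_n(b)\,H\big].
$$

Its degree is at most $3d^2+n$. Let $s_i=(u_i^\top v)^2\partial_i\Phi(y)$ and $q_i=q(b)+\varepsilon_n(b)s_i$. By Step 1,

$$
\sum_i\ell_i^2q_i=1,\qquad L=-\psi\sum_i\lambda_i\ell_i^2q_i,\qquad bq_i-1=\varepsilon_n(b)(bs_i-1). \tag{15}
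$$

We have $\|u_i\|\le1$ and $\|Bu_i\|\le\sqrt\kappa$. Also, $\Phi$ has $2^d$ monomials with coefficients at most $d!$. So the $C^1$ norm of $bs_i-1$ on the sphere is at most $(2d\kappa)^{Cd}$.

Take $n=\lceil C'\sqrt\kappa\,d\log(2d\kappa)\rceil$. By (13), a large absolute constant $C'$ ensures $\|bq_i-1\|_{C^1}\le1/(100d\kappa)$ for all $i$. In particular $q_i>0$, and by (15) both

$$
\Theta(v)=\big(\ell_i\sqrt{q_i}\big)_{i\le d},\qquad\Theta_0(v)=\big(\ell_i/\sqrt b\big)_{i\le d}
$$

are smooth maps of the sphere to itself.

The map $\Theta_0$ is the normalization of a linear map with singular values in $[1,\sqrt\kappa]$. It is thus a diffeomorphism whose differential has singular values in $[\kappa^{-1/2},\kappa^{1/2}]$. Since $\Theta_i=\Theta_{0,i}\sqrt{bq_i}$, the bound above gives $\|\Theta-\Theta_0\|_{C^1}<\kappa^{-1/2}$.

Hence $\Theta$ is a local diffeomorphism of the sphere, and so a covering map. It is homotopic to $\Theta_0$, so it has degree $\pm1$ and is a diffeomorphism.

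Both maps send $\pm u_i/\|u_i\|$ to $\pm e_i$. Thus $\varphi_x=\Theta_0^{-1}\circ\Theta$ fixes every eigenvector, and (15) reads $L=-\psi\,\rho\circ\varphi_x$. So $L$ has the same critical points, Morse indices and minimizers as $-\rho$. ∎

## 8 Summary

For iterations on the sphere, the scale factor in SSGD cannot be removed cheaply by changing the objective. It lowers the batch size to two, from exactly $2d-2$ for nearly spiked problems and from order $d^2$ for problems with distinct eigenvalues. It also removes a dependence on the condition number that every benign unbiased gradient must have.

These bounds concern exact consistency with a fixed batch size. They do not limit the total sample complexity of biased methods or of methods with additional state. The constructions show that the bounds have the right order, and we make no claim about their variance or running time. The exact constant in Theorem 3.1 remains open.

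## A Deferred Auxiliary Proofs

### A.1 Proof of Lemma 2.3

(i) Let $\Gamma$ be a $k$-sample gradient oracle. Enclose $\mathcal U$ in a simplex, and let $P_x$ be the law on its vertices with mean $x$. The weights are affine in $x$, so $\mathbb E_{P_x}\Gamma$ is a polynomial in $x$ of degree at most $k$.

Since $\mathcal U$ has nonempty interior, it contains interpolation nodes $x_j$ for the polynomials of degree at most $k$. Let $l_j$ be the corresponding Lagrange basis, and put

$$
L(v;x)=\sum_jl_j(x)\,F_{P_{x_j}}(v).
$$

Then $\nabla L(\cdot\,;x)=\mathbb E_{P_x}\Gamma=\nabla F_{P_x}$ for all $x\in\mathcal U$. The sphere is connected, so $L(\cdot\,;x)$ and $F_{P_x}$ differ by a constant. This argument uses only that $P_x$ is affine in $x$ and has a fixed finite support.

Conversely, let $L$ have degree at most $k$. In each monomial of $\nabla L$, replace the $j$th factor by the corresponding entry of $\zeta_j$. By independence, the resulting field has mean $\nabla L(\cdot\,;x)$.

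(ii) Fix $v$. The map $(\lambda,M,B)\mapsto\nabla L(v;\lambda B+M,B)$ is polynomial on the vector space $\{(\lambda,M,B):Mv=0\}$.

Consider the triples for which $(\lambda B+M,B)$ is interior to $\mathcal U$ and $M$ is negative definite on $v^\perp$. They form an open set, which is nonempty by orthogonal invariance. On this set $v$ is a top eigenvector, so the map vanishes there. It therefore vanishes identically. ∎

### A.2 Proof of Lemma 7.1

The hypotheses are invariant under rescaling $M$, so we may treat each homogeneous degree $j\le m-2$ separately. The case $j=0$ is immediate. For $j\ge1$, write $\hat f$ for the symmetric $j$-linear form that polarizes $f$.

(i) The polynomial vanishes on the span of any $j$ matrices $y_iy_i^\top$. Hence $\hat f(y_1y_1^\top,\dots,y_jy_j^\top)=0$. Matrices of the form $yy^\top$ span $\mathrm{Sym}_m$, so $\hat f=0$.

(ii) Define

$$
\Lambda(y_1,\dots,y_j)=\hat f_v(y_1y_1^\top,\dots,y_jy_j^\top),
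$$

where $v$ is any unit vector orthogonal to all the $y_i$. By hypothesis, the polynomials $f_v$ for all such $v$ agree on the span of the $y_iy_i^\top$. So $\Lambda$ is well defined.

Fix all arguments but one, and call the resulting function $q(y)$. Any plane, together with the fixed arguments, spans at most $j+1\le m-1$ dimensions. A single $v$ therefore serves for the whole plane, and $q$ is a quadratic form on every plane.

In particular $q$ satisfies the parallelogram law. By the argument of Jordan and von Neumann (1935), $\frac14[q(y+z)-q(y-z)]$ is additive in each variable. It is also homogeneous in each variable, as one sees within a plane containing $y$ and $z$. Thus $q$ is a quadratic form on $\mathbb R^m$, that is, a linear function of $yy^\top$.

Choose vectors $z_r$ such that the matrices $z_rz_r^\top$ form a basis of $\mathrm{Sym}_m$. Define a multilinear form by

$$
\hat f(z_{r_1}z_{r_1}^\top,\dots,z_{r_j}z_{r_j}^\top)=\Lambda(z_{r_1},\dots,z_{r_j}).
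$$

Changing one argument at a time shows that $\hat f(y_1y_1^\top,\dots,y_jy_j^\top)=\Lambda(y_1,\dots,y_j)$ for all $y_i$. The space $\{M:Mv=0\}$ is spanned by the matrices $yy^\top$ with $y\perp v$, so $f=f_v$ on it.

Finally, the coefficients of $f$ are fixed linear combinations of coefficients of finitely many fixed $f_v$. This gives the statement about parameters. ∎

### A.3 Proof of Lemma 7.4

Write $r(v;x)=aBv-bAv=b(\rho B-A)v$. If the lemma fails, there are $K_n\to\infty$, pencils $x_n\in\mathcal U$ and unit vectors $w_n\ne\pm v_1(x_n)$ with

$$
K_n\|r(w_n;x_n)\|^2\le W(w_n;x_n)-W(v_1(x_n);x_n). \tag{16}
$$

Pass to a subsequence along which $x_n\to x\in\mathcal U$ and $w_n\to w$. The right side of (16) is bounded and nonnegative. So $w$ is an eigenvector of $x$ with $W(w;x)\ge W(v_1(x);x)$, and hence $w=\pm v_1(x)$.

Choose signs so that $\theta_n=\|w_n-v_1(x_n)\|\to0$, and note that $\theta_n>0$. Since $\nabla W$ vanishes at $v_1(x_n)$, the right side of (16) is $O(\theta_n^2)$.

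The differential of $r$ at $v_1$ is $b(\lambda_1B-A)$. It is injective on $v_1^\perp$, uniformly over the compact class $\mathcal U$. Thus $\|r(w_n;x_n)\|\ge c\,\theta_n$ for some $c>0$ and all large $n$. Then (16) forces $K_n$ to be bounded, a contradiction. ∎
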